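# A short proof of harmless interpolation with structured features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-norm kernel interpolation can fit noisy data exactly and still predict well. McRae, Karnik, Davenport and Muthukumar (2022) explained this for dependent features through deterministic bounds on the bias and the variance. We give a short, self-contained proof of both bounds, under the original hypotheses and with explicit constant 2. The proof works directly on the linear system that defines the estimator. Taking the norm of this system and pairing it with its own solution bounds the bias. Applying a least-squares inverse to it bounds the variance. No perturbation series or matrix inversion identity is needed. The same argument improves the dependence on the condition number of the residual Gram matrix and recovers the refined bias estimate used for classification.

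## 1 INTRODUCTION

An overparametrized estimator can interpolate noise at little cost in prediction error. The usual explanation divides the features into a few strong directions, which carry the signal, and many weak ones, which absorb the noise. When the Gram matrix of the weak features is well conditioned, they act much like a ridge penalty.

McRae et al. (2022) made this explanation into a deterministic result, their Theorems 1 and 2. The hypotheses concern just two matrices built from the sample. The result therefore applies to features such as sinusoids, which are far from independent.

Their proof compares the estimator with an idealized one, for which both matrices are multiples of the identity, and most of the work goes into the error of that comparison. We show that the comparison can be skipped.

### 1.1 Contributions

**One equation for bias and variance.** We derive both theorems from the equation $y=\mathcal Cg+Mz$. Here $z$ is the vector of kernel coefficients, $g$ is the strong part of the estimate, $\mathcal C$ evaluates it on the sample, and $M$ is the regularized Gram matrix of the weak features. The complete proof is Section 2.3. It has no auxiliary lemmas and uses only elementary linear algebra.

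**Consequences of the shorter argument.** The proof needs only a lower bound on $\mathcal C$, and it bounds the bias without any quantitative lower bound on $M$ (Corollary 1). A few more lines give the estimate on which the classification analysis of McRae et al. rests (Section 3).

### 1.2 Related Work

**Harmless interpolation.** The division of the spectrum comes from Bartlett et al. (2020) and Tsigler and Bartlett (2020). Bartlett et al. (2021) interpret it as self-induced regularization. The setting and theorem statements below are those of McRae et al. (2022). Their proof uses the push-through identity to compute a bias operator and a Neumann series to compare it with an idealized operator. A second Neumann series handles the variance.

The simplest earlier route we know to bounds of this kind is that of Tsigler and Bartlett (2020), which Barzilai and Shamir (2024) adapt to kernels. It first derives a normal equation for $g$, weighted by $M^{-1}$, and estimates the resulting quadratic forms. It then treats the bias in the weak directions separately with the Woodbury formula. Lecué and Shang (2022) work with a variational form of the same reduction.

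These papers allow more general targets than the theorems considered here. Even for our targets, however, the Tsigler–Bartlett argument keeps both the reduction and the separate calculation. The bias bound displayed in the proof of their Theorem 9 corresponds to the second of the three entries in Theorem 1 below, with an extra condition-number factor in the weak directions. Our proof of the theorems never forms $M^{-1}$. A single scalar, $\langle z,Mz\rangle$, controls both parts of the bias. Our estimate of the variance in the weak directions is the standard one from these works.

**Noiseless approximation.** Two ideas in our bias proof come from approximation theory.

The first is to bound the error by the largest singular value of the weak block divided by the smallest singular value of the strong block. Hinrichs et al. (2021, Proposition 10) do this for least squares, and Krieg and Ullrich (2021) apply it to function values. Together with the worst-case optimality of minimum-norm interpolation, it already gives the third entry of Theorem 1 when there is no regularization.

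The second is to feed an $L_2$ bound back into an orthogonality relation and so double the rate. This is the Aubin–Nitsche trick, used for kernels by Schaback (1999, 2018).

What we add is the observation that these two steps, applied to the regularized system, prove the whole bias theorem, and that the same system gives the variance theorem.

## 2 KERNEL REGRESSION

### 2.1 Setting

Let $\mathcal H$ be a real reproducing kernel Hilbert space on a probability space $(X,\mu)$, with kernel and norm

$$
k(x,x')=\sum_{\ell}\lambda_\ell v_\ell(x)v_\ell(x'),\qquad
\|f\|_{\mathcal H}^2=\sum_{\ell:\,\lambda_\ell>0}\frac{\langle f,v_\ell\rangle_{L_2}^2}{\lambda_\ell}.
$$

The $v_\ell$ are orthonormal in $L_2=L_2(X,\mu)$, and $\lambda_1\ge\lambda_2\ge\dots\ge0$. Fix $p$ with $\lambda_p>0$. Let $G=\operatorname{span}\{v_1,\dots,v_p\}$, and let $G^\perp$ be its orthogonal complement in $\mathcal H$. The two spaces are also orthogonal in $L_2$. For $g\in G$ and $h\in G^\perp$, the formula for the norm gives

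$$
\lambda_p\|g\|_{\mathcal H}^2\le\|g\|_{L_2}^2\le\lambda_1\|g\|_{\mathcal H}^2,
\qquad
\|h\|_{L_2}^2\le\lambda_{p+1}\|h\|_{\mathcal H}^2. \tag{1}
$$

Fix points $x_1,\dots,x_n$ and let $\mathcal Af=(f(x_i))_{i=1}^n$. Write $\mathcal A_G$ and $\mathcal R$ for the restrictions of $\mathcal A$ to $G$ and $G^\perp$. The adjoints of these three maps are taken in $\mathcal H$. When $G$ carries the $L_2$ inner product, we write $\mathcal C$ for the map $\mathcal A_G$ and $\mathcal C^*$ for its adjoint. Norms and inner products without subscripts are Euclidean, with the operator norm for matrices.

For a regularization parameter $\alpha\ge0$, set

$$
M=\alpha I_n+\mathcal R\mathcal R^*,\qquad
K_\alpha=\alpha I_n+\mathcal A\mathcal A^*=\mathcal A_G\mathcal A_G^*+M .
$$

Given observations $y=\mathcal Af^*+\xi$, the kernel ridge estimate is $\hat f=\mathcal A^*K_\alpha^{-1}y$. At $\alpha=0$ it is the minimum-norm interpolant. It splits into a signal term and a noise term:

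$$
\hat f=\hat f_0+\epsilon,\qquad
\hat f_0=\mathcal A^*K_\alpha^{-1}\mathcal Af^*,\qquad
\epsilon=\mathcal A^*K_\alpha^{-1}\xi .
$$

Finally, $\|\cdot\|_{HS}$ denotes the Hilbert–Schmidt norm of a map from $\mathbf R^n$ to $L_2$. Following McRae et al., we write

$$
\operatorname{tr}_{L_2}(\mathcal R^*\mathcal R)=\|\mathcal R^*\|_{HS}^2=\sum_{i=1}^n\sum_{\ell>p}\lambda_\ell^2v_\ell(x_i)^2 .
$$

### 2.2 Main Results for Fixed Sample Locations

The sample is assumed to satisfy two conditions.

1. There are numbers $\alpha_U\ge\alpha_L>0$ with $\alpha_LI_n\preceq M\preceq\alpha_UI_n$.
2. There is a number $c<1$ with $\dfrac{\alpha_U-\alpha_L}{\alpha_U+\alpha_L}+\dfrac2n\|\mathcal C^*\mathcal C-n\mathcal I_G\|_{L_2}\le c$.

Put $\bar\alpha=\dfrac{2\alpha_U\alpha_L}{\alpha_U+\alpha_L}$ and $\tilde\alpha=\dfrac{\alpha_U+\alpha_L}{2}$. The next two statements are Theorems 1 and 2 of McRae et al. (2022), with 2 in place of their unspecified constants.

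**Theorem 1 (Bias).** *Under Conditions 1 and 2, every $f^*\in G$ satisfies*

$$
\|\hat f_0-f^*\|_{L_2}\le2\Delta\left(1+\sqrt{\frac{n\lambda_{p+1}}{\bar\alpha}}\right)\|f^*\|_{\mathcal H},
$$

*where*

$$
\Delta=\min\left\{\sqrt{\lambda_1},\ \frac1{1-c}\frac{\bar\alpha}{n\sqrt{\lambda_p}},\ \frac1{1-c}\sqrt{\frac{\bar\alpha}{n}}\right\}.
$$

**Theorem 2 (Variance).** *Assume Conditions 1 and 2, and let the $\xi_i$ be independent and centered, with variances at most $\sigma^2$. Then*

$$
\mathbf E_\xi\|\epsilon\|_{L_2}^2\le2\sigma^2\left(\frac{\alpha_U}{\alpha_L}+1\right)^2\left(\frac pn+\frac{\operatorname{tr}_{L_2}(\mathcal R^*\mathcal R)}{\tilde\alpha^2}\right).
$$

The proofs also give sharper bounds under a weaker hypothesis, as Appendix A.1 explains.

**Corollary 1 (One-sided sampling condition).** *Replace Condition 2 by $\mathcal C^*\mathcal C\succeq m\mathcal I_G$ for some $m>0$, and set $b=\alpha_U/m$. For $f^*$ and $\xi$ as above,*

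$$
\|\hat f_0-f^*\|_{L_2}^2\le\min\left\{\lambda_1,\ (b+\lambda_{p+1})\frac b{\lambda_p},\ b+\lambda_{p+1}\right\}\|f^*\|_{\mathcal H}^2,
$$

$$
\mathbf E_\xi\|\epsilon\|_{L_2}^2\le\sigma^2\left(\frac{\alpha_U}{\alpha_L}\,\frac pm+\frac{\operatorname{tr}_{L_2}(\mathcal R^*\mathcal R)}{\alpha_L^2}\right).
$$

### 2.3 Proof of the Main Results

We use Condition 2 only through the inequalities

$$
\mathcal C^*\mathcal C\succeq\frac n2\,\mathcal I_G,
\qquad
\frac{\bar\alpha}{\alpha_U}=1-\frac{\alpha_U-\alpha_L}{\alpha_U+\alpha_L}\ge1-c. \tag{2}
$$

For a data vector $y$, put $z=K_\alpha^{-1}y$ and $g=\mathcal A_G^*z\in G$. The estimate is the orthogonal sum $g+\mathcal R^*z$, and the equation $y=K_\alpha z$ reads

$$
y=\mathcal Cg+Mz. \tag{3}
$$

#### 2.3.1 Bias Term

*Proof of Theorem 1.* By homogeneity, assume $\|f^*\|_{\mathcal H}=1$. Take $y=\mathcal Cf^*$ and set

$$
u=f^*-g,\qquad s=\sqrt{\langle z,Mz\rangle},\qquad b=\frac{2\bar\alpha}{(1-c)n}.
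$$

Then (3) says that $\mathcal Cu=Mz$. Taking norms, and using (2) and $M^2\preceq\alpha_UM$, gives

$$
\|u\|_{L_2}^2\le\frac2n\|Mz\|^2\le\frac{2\alpha_U}{n}s^2\le bs^2. \tag{4}
$$

Pairing the same equation with $z$ gives $s^2=\langle z,\mathcal A_Gu\rangle=\langle g,u\rangle_{\mathcal H}$. Hence

$$
s^2+\|u\|_{\mathcal H}^2=\langle f^*,u\rangle_{\mathcal H}\le\|u\|_{\mathcal H}. \tag{5}
$$

This forces $\|u\|_{\mathcal H}\le1$. By (1) and (4), we also have $\|u\|_{\mathcal H}\le s\sqrt{b/\lambda_p}$. Substituting each bound into the right side of (5) yields

$$
s^2+\|u\|_{\mathcal H}^2\le1,\qquad s^2\le b/\lambda_p. \tag{6}
$$

The error is the orthogonal sum $\hat f_0-f^*=-u+\mathcal R^*z$, and $\|\mathcal R^*z\|_{\mathcal H}^2=s^2-\alpha\|z\|^2\le s^2$. So (1) gives

$$
\|\hat f_0-f^*\|_{L_2}^2\le\|u\|_{L_2}^2+\lambda_{p+1}s^2 .
$$

The right side is at most $\lambda_1(\|u\|_{\mathcal H}^2+s^2)$ by (1), and at most $(b+\lambda_{p+1})s^2$ by (4). Therefore (6) implies

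$$
\|\hat f_0-f^*\|_{L_2}^2\le\min\left\{\lambda_1,\ (b+\lambda_{p+1})\frac b{\lambda_p},\ b+\lambda_{p+1}\right\}. \tag{7}
$$

This is at most $\min\{\lambda_1,\,b^2/\lambda_p,\,b\}\,(1+\lambda_{p+1}/b)$. By the definition of $b$, the first factor is at most $4\Delta^2$ and the second is at most $1+n\lambda_{p+1}/\bar\alpha$. Taking square roots proves the theorem. ∎

#### 2.3.2 Variance Term

*Proof of Theorem 2.* Take $y=\xi$. Applying the left inverse $\mathcal C^+=(\mathcal C^*\mathcal C)^{-1}\mathcal C^*$ to (3) gives $g=\mathcal C^+(\xi-Mz)$. Thus $\epsilon$ is the orthogonal sum

$$
\epsilon=\mathcal C^+(I_n-MK_\alpha^{-1})\xi+\mathcal R^*K_\alpha^{-1}\xi .
$$

For a linear map $L\colon\mathbf R^n\to L_2$ and a matrix $B$, we have $\mathbf E_\xi\|LB\xi\|_{L_2}^2\le\sigma^2\|LB\|_{HS}^2\le\sigma^2\|L\|_{HS}^2\|B\|^2$. Hence

$$
\mathbf E_\xi\|\epsilon\|_{L_2}^2\le\sigma^2\left(\|\mathcal C^+\|_{HS}^2\,\|I_n-MK_\alpha^{-1}\|^2+\|\mathcal R^*\|_{HS}^2\,\|K_\alpha^{-1}\|^2\right). \tag{8}
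$$

By (2), $\|\mathcal C^+\|_{HS}^2=\operatorname{tr}[(\mathcal C^*\mathcal C)^{-1}]\le2p/n$. Since $K_\alpha\succeq M$, Condition 1 gives

$$
\|K_\alpha^{-1}\|\le\frac1{\alpha_L}=\frac1{2\tilde\alpha}\left(\frac{\alpha_U}{\alpha_L}+1\right),
\qquad
\|I_n-MK_\alpha^{-1}\|\le1+\frac{\alpha_U}{\alpha_L}.
$$

Substituting these three bounds into (8) proves the theorem. ∎

## 3 KERNEL CLASSIFICATION

For binary labels the target is $f^*(x)=\mathbf E(y\mid x)$, and only the sign of the estimate matters. It is then enough for the estimate to be close, in relative terms, to a positive multiple of $f^*$. For this reason McRae et al. also compare $\hat f_0$ with the shrunken target $\overline{\mathcal S}f^*$, where

$$
\overline{\mathcal S}=\left(\frac{\bar\alpha}{n}\mathcal I_G+\mathcal T_G\right)^{-1}\mathcal T_G,
\qquad \mathcal T_Gv_\ell=\lambda_\ell v_\ell\quad(\ell\le p).
$$

This comparison also follows from $\mathcal Cu=Mz$ without a series expansion.

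**Lemma 1 (Distance to the shrunken target).** *Under the hypotheses of Theorem 1,*

$$
\|\hat f_0-\overline{\mathcal S}f^*\|_{L_2}\le2\Delta\left(c+\sqrt{\frac{2n\lambda_{p+1}}{\bar\alpha}}\right)\|f^*\|_{\mathcal H}.
$$

The proof is in Appendix A.2. For $c$ bounded away from 1, this is Lemma 6 of McRae et al., except that the first entry of their minimum is printed as $\lambda_1$. Rescaling $k$ and $\alpha$ together shows that $\sqrt{\lambda_1}$ is the correct power. The two agree in their bi-level application, where $\lambda_1=1$.

## 4 DISCUSSION

Beyond the invertibility of $M$, the bias bound needs only that the sample sees every function in $G$ and that $M$ is not too large. A quantitative lower bound on $M$ is needed only to control the noise. An upper bound on $\mathcal C^*\mathcal C$ first enters in Lemma 1, where the amount of shrinkage has to be identified.

All of these statements are deterministic. Verifying their hypotheses for a random sample is a separate task, treated by the concentration results of McRae et al., which we neither use nor reprove. For regression, Corollary 1 reduces the part of that task concerning $G$ to a bound on a smallest eigenvalue.

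## A PROOFS OF THE ADDITIONAL RESULTS

### A.1 One-Sided Sampling Condition

*Proof of Corollary 1.* In the derivation of (7), Condition 2 and the value of $b$ were used only to obtain (4). Under the new hypothesis, $\|u\|_{L_2}^2\le\|Mz\|^2/m\le bs^2$ with $b=\alpha_U/m$. So (7) holds with this $b$.

For the variance, use (8) with $\|\mathcal C^+\|_{HS}^2\le p/m$ and $\|K_\alpha^{-1}\|\le1/\alpha_L$. For the remaining factor, write

$$
I_n-MK_\alpha^{-1}=M^{1/2}\left(I_n-M^{1/2}K_\alpha^{-1}M^{1/2}\right)M^{-1/2}.
$$

Since $K_\alpha\succeq M$, the matrix in parentheses lies between $0$ and $I_n$. The product therefore has norm at most $\sqrt{\alpha_U/\alpha_L}$. ∎

### A.2 Distance to the Shrunken Target

*Proof of Lemma 1.* Keep the notation and normalization of Section 2.3.1, and set

$$
t=\frac{\bar\alpha}n,\qquad
\mathcal W=t\,\mathcal C^*M^{-1}\mathcal C,\qquad
\delta=\frac{\alpha_U-\alpha_L}{\alpha_U+\alpha_L},\qquad
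\gamma=\frac1n\|\mathcal C^*\mathcal C-n\mathcal I_G\|_{L_2}.
$$

The eigenvalues of $\bar\alpha M^{-1}$ lie in $[1-\delta,1+\delta]$. Those of the $L_2$-self-adjoint operator $\mathcal W$ therefore lie in $[(1-\delta)(1-\gamma),(1+\delta)(1+\gamma)]$. It follows that $\|\mathcal W-\mathcal I_G\|_{L_2}\le\delta+2\gamma\le c$.

From (1), (4), (6) and $z=M^{-1}\mathcal Cu$, we obtain

$$
\|u\|_{L_2}^2\le\min\left\{\lambda_1,\frac{b^2}{\lambda_p},b\right\}\le4\Delta^2,
\qquad
s^2=\frac{\langle u,\mathcal Wu\rangle_{L_2}}t\le\frac2t\|u\|_{L_2}^2. \tag{9}
$$

Since $\mathcal A_G^*=\mathcal T_G\mathcal C^*$, we have $tg=\mathcal T_G\mathcal Wu$. Adding $\mathcal T_Gg=\mathcal T_G(f^*-u)$ and solving for $g$ gives

$$
g-\overline{\mathcal S}f^*=\overline{\mathcal S}(\mathcal W-\mathcal I_G)u .
$$

The operator $\overline{\mathcal S}$ is an $L_2$ contraction, so

$$
\|\hat f_0-\overline{\mathcal S}f^*\|_{L_2}\le\|g-\overline{\mathcal S}f^*\|_{L_2}+\|\mathcal R^*z\|_{L_2}\le c\|u\|_{L_2}+\sqrt{\lambda_{p+1}}\,s .
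$$

Now apply (9). ∎

## B NEGATIVE REGULARIZATION

McRae et al. define their estimator for $\alpha\ge0$, and their bias proof uses this sign. They remark, without details, that the framework should extend to $\alpha<0$. Suppose that $\alpha<0$ and that Conditions 1 and 2 hold.

Theorem 2 and its proof are unchanged. In the proof of Theorem 1, the sign was used only in $\|\mathcal R^*z\|_{\mathcal H}^2\le s^2$. That step becomes

$$
\|\mathcal R^*z\|_{\mathcal H}^2=s^2+|\alpha|\,\|z\|^2\le\rho s^2,\qquad\rho=1+\frac{|\alpha|}{\alpha_L}.
$$

The bounds (9) do not depend on the sign, so

$$
\|\hat f_0-f^*\|_{L_2}\le2\Delta\left(1+\sqrt{\frac{2\rho\,n\lambda_{p+1}}{\bar\alpha}}\right)\|f^*\|_{\mathcal H}.
$$

The factor $\rho$ cannot be dropped, whatever absolute constant is allowed. Let $\mu$ be uniform on $\{-1,1\}$, and take

$$
k(x,x')=1+\tfrac12xx',\qquad n=p=1,\qquad x_1=1,\qquad f^*\equiv1,\qquad\alpha=a-\tfrac12,
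$$

with $0<a<1/2$. Both conditions hold with $\alpha_L=\alpha_U=a$ and $c=0$. The estimate is $\hat f_0(x)=(1+x/2)/(1+a)$, whose $L_2$ error is at least $1/3$. The right side of Theorem 1 equals $2a+\sqrt{2a}$, which tends to zero with $a$.
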